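\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{Sl}{Corollary}
\newtheorem{Statement}{Statement}

\newcommand{\conv}{\mathop{\rm conv}\nolimits}
\newcommand{\Vol}{\mathop{\rm Vol}\nolimits}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}

\title{\bf On the $1$-convexity of random points in thin spherical layers and for bounded densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A finite set is $1$-convex if none of its points lies in the convex hull of the others. We ask how many independent uniform points of the layer $r<|x|\leq 1$ in $\R^d$ form a $1$-convex set. For fixed $d\geq 3$ and $r\to1$ the answer has order $(1-r)^{-(d-1)/3}$, and for $d=2$ a logarithmic factor appears. In both cases we find the limit probability explicitly. We also consider an arbitrary distribution on a convex body whose density is at most $1/v$ times the uniform one. We prove that $(Cd/v)^{(d-1)/3}$ independent points fail to be $1$-convex with probability greater than $1/2$, where $C$ is an absolute constant. For all $d\geq3$ and $v\leq 1/2$ the spherical layer of relative volume $v$ attains this bound, up to the value of $C$.
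\end{abstract}

\section{Introduction}

As in \cite{BF}, a finite subset of $\R^d$ is said to be $1$-convex when each of its points is a vertex of its convex hull. In the literature on stochastic separation such a set is called linearly separable.

Let $d\geq2$ and $0\leq r<1$. We write $B_d$ for the unit ball and $\mu_r$ for the uniform distribution on the layer $B_d\setminus rB_d$. The set $M_n=\{X_1,\ldots,X_n\}$ consists of independent points with a common distribution, which is $\mu_r$ unless stated otherwise. The event that $M_n$ is $1$-convex is denoted by $A_n$. Its probability does not increase with $n$.

For $r=0$ and $d\to\infty$, B\'ar\'any and F\"uredi \cite{BF} showed that $1$-convexity is lost at $n=2^{d/2}$, up to a polynomial factor. For the layer, Sidorov \cite{S} proved that $P(A_n)>1-\alpha$ whenever
\begin{equation}\label{b1}
n<\sqrt{\alpha 2^d(1-r^d)}.
\end{equation}
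Sidorov and Zolotykh \cite{SZ} relaxed this condition to
\begin{equation}\label{b2}
n<\sqrt{\alpha 2^d}.
\end{equation}
By \cite{GBRT} (see also \cite{SZ}), for given $r>0$ and $\alpha$ and for large $d$ it is also enough that
\begin{equation}\label{b3}
n<\sqrt{\alpha}\,(1-r^2)^{-d/4}.
\end{equation}
General distributions are studied in \cite{GGMT} through the mean half-space depth $c$ of a random point. The condition $n^2c<\alpha$ is sufficient there, while the converse argument takes $n$ of order $d/c$. For a thin layer of fixed dimension $c$ has order $(1-r)^{(d-1)/2}$, so these sizes have orders $(1-r)^{-(d-1)/4}$ and $(1-r)^{-(d-1)/2}$.

As the layer becomes thin, the bound (\ref{b1}) tends to zero, although points on a sphere are always $1$-convex. We determine how far the bound can be improved in this regime. The correct exponent is $(d-1)/3$. Theorem~\ref{T1} gives a sufficient condition with this exponent for all $d\geq3$ and all $r$. Theorem~\ref{T2} gives the limit of $P(A_n)$ for fixed $d\geq 2$ and $r\to1$. Theorem~\ref{T3} is an upper bound for all bounded densities on all convex bodies. It shows that, for $d\geq3$ and $1-r^d\leq1/2$, no set occupying the fraction $1-r^d$ of a convex body does better than the spherical layer by more than a factor $e^{O(d)}$.

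\section{Main results}

Throughout, $m=d-1$ and $\delta=1-r$, and $\omega_j$ is the area of the unit sphere in $\R^j$. For $d\geq3$ put
$$
\beta=\frac{\omega_{d-1}}{\omega_d}=\frac{\Gamma(d/2)}{\sqrt{\pi}\,\Gamma((d-1)/2)},\qquad
\kappa_d=\beta^2\,\frac{(d-1)^{d-4}}{(d-2)^{d-1}}.
$$
The Mecke and Blaschke--Petkantschin formulas used below can be found in \cite{SW}.

\subsection{A sufficient condition}

\begin{Th}\label{T1}
Let $d\geq3$, $0\leq r<1$, $0<\alpha<1$ and $n<\sqrt[3]{3\alpha}\,(1-r^2)^{-(d-1)/3}$. Then $P(A_n)>1-\alpha$.
\end{Th}

Like \cite{BF,S,SZ}, we start from the observation of Elekes \cite{El}: if $x$ lies in the convex hull of a finite set, then $\langle x,y\rangle\geq|x|^2$ for some point $y$ of the set. We combine it with the fact that $x$ lies in the tangent cone of the hull at $y$.

Let $y$ be a point of the layer and $e=y/|y|$. For $u$ with $u/|u|\neq e$, let $\sigma_y(u)\in e^\perp\cong\R^m$ be the stereographic projection of $u/|u|$ from the pole $e$. If $\theta$ is the angle between $u$ and $y$, then $|\sigma_y(u)|=\cot(\theta/2)$. For a finite set $Y$ of such points $u$ in the layer put
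\begin{align*}
Q_y(Y)&=\conv(\{0\}\cup\sigma_y(Y)),\\
D_y(Y)&=\{x\in\conv(\{0,y\}\cup Y):\ |x|>r,\ \langle x,y\rangle\geq|x|^2\}.
\end{align*}
The volume of $Q_y(Y)$ is understood to be $m$-dimensional. An ordered pair $(x,y)$ of distinct points of a sample $M$ is called \emph{bad} if $x\in D_y(M\setminus\{x,y\})$. By the observation of Elekes, a sample that is not $1$-convex has a bad pair.

\begin{Lm}\label{L1}
For $d\geq2$ we have
$$
\mu_r(D_y(Y))\leq\frac{1}{\omega_d(1-r^d)}\int_{Q_y(Y)}\min\Bigl(1-r^2,\frac1{1+|z|^2}\Bigr)^d dz
\leq\frac{(1-r^2)^{m}}{\omega_d}\Vol Q_y(Y).
$$
\end{Lm}
\textsc{Proof.} The convex cone $\{(1-s)e+sz:\ s\geq0,\ z\in Q_y(Y)\}$ contains $0$, $e$ and all the points $u/|u|$ with $u\in Y$. So it contains $D_y(Y)$. If $x=(1-s)e+sz$ belongs to $D_y(Y)$, then
$$
1-s=\langle x,e\rangle\geq\langle x,y\rangle\geq|x|^2=(1-s)^2+s^2|z|^2.
$$
This gives $s\leq1/(1+|z|^2)$ and, as $|x|>r$, also $s\leq1-r^2$. The volume element is $s^{d-1}ds\,dz$ and the layer has volume $\omega_d(1-r^d)/d$, whence the first inequality. The second follows from $1-r^d\geq1-r^2$. \hfill$\square$
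\medskip

Let $\xi$ be a Poisson process with intensity measure $n\mu_r$. The directions of its points are uniform, so $\sigma_y(\xi)$ is a Poisson process with intensity $n2^m\omega_d^{-1}(1+|z|^2)^{-m}$. Put $a=n^{-1/m}$. Then $a\sigma_y(\xi)$ has intensity $2^m\omega_d^{-1}(a^2+|z|^2)^{-m}$. We realize it as a thinning of the Poisson process $\Pi$ in $\R^m$ with intensity $2^m\omega_d^{-1}|z|^{-2m}$. Each point of $\Pi$ is kept with a probability that tends to $1$ as $a\to0$.

Almost surely $\Pi$ has finitely many points outside any neighbourhood of $0$ and has points in every orthant. So $\conv\Pi$ is a simplicial polytope with $0$ in its interior, and
\begin{equation}\label{dom}
\Vol Q_y(\xi)\leq n\Vol(\conv\Pi).
\end{equation}
A similar use of stereographic projection appears in \cite{KT}. The next lemma is a special case of a formula from \cite{KMTT}; we include the computation in our normalization.

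\begin{Lm}\label{L2}
For $d\geq3$ we have $\E\Vol(\conv\Pi)=\omega_d\kappa_d$.
\end{Lm}
\textsc{Proof.} The integral of the intensity of $\Pi$ over a hyperplane at distance $h$ from $0$ is
$$
\frac{2^m}{\omega_d}\cdot\frac{\pi^{(m-1)/2}\,\Gamma((m+1)/2)}{\Gamma(m)}\,h^{-m-1}=\beta h^{-m-1},
$$
by the duplication formula. So the half-space beyond the hyperplane is empty with probability $\exp(-\beta h^{-m}/m)$.

The normalized intensity on the hyperplane is proportional to $(h^2+|z'|^2)^{-m}$, $z'\in\R^{m-1}$, and has covariance matrix $\frac{h^2}{m-1}I$. Hence the $(m-1)$-volume $\Delta$ of the simplex spanned by $m$ independent points with this law satisfies $\E\Delta^2=\frac{m}{(m-1)!}\bigl(\frac{h^2}{m-1}\bigr)^{m-1}$.

We sum the volumes $h\Delta/m$ of the pyramids over the facets, using the Mecke formula and the Blaschke--Petkantschin formula with Jacobian $(m-1)!\,\Delta$. This gives
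$$
\E\Vol(\conv\Pi)=\frac{\omega_m}{m!\,(m-1)^{m-1}}\int_0^\infty(\beta h^{-m})^m h^{m-1}e^{-\beta h^{-m}/m}\,dh.
$$
The substitution $t=\beta h^{-m}/m$ shows that the integral equals $\beta m^{m-2}(m-2)!$. The result is $\omega_m\beta m^{m-3}/(m-1)^m=\omega_d\kappa_d$. \hfill$\square$
\medskip

\textsc{Proof of Theorem \ref{T1}.} A Poisson variable with integer mean $n$ is at least $n$ with probability at least $1/2$. So (\ref{dom}) and Lemma~\ref{L2} give $\E\Vol Q_y(M_{n-2})\leq2n\omega_d\kappa_d$. Summing the estimate of Lemma~\ref{L1} over the ordered pairs, we obtain
$$
1-P(A_n)\leq2\kappa_d\,n^3(1-r^2)^{d-1}.
$$
The inequality $\Gamma(t+\frac12)\leq\sqrt t\,\Gamma(t)$ gives $\beta^2\leq m/(2\pi)$. Also $(m/(m-1))^m\leq4$ for $m\geq2$. Therefore $2\kappa_d\leq4/(\pi m^2)<1/3$, and the theorem follows. \hfill$\square$

\subsection{The limit probability}

In fixed dimension the order in Theorem~\ref{T1} is exact, and the constant can be found.

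\begin{Th}\label{T2}
Let $d\geq2$ be fixed, $r\to1$ and $0<\lambda<\infty$. Suppose that $n=n(r)$ satisfies
\begin{enumerate}
\item[\rm 1.] $\dfrac{\kappa_d}{d(d+1)}\,n^3(1-r)^{d-1}\to\lambda$, if $d\geq3$;
\item[\rm 2.] $\dfrac{1}{36\pi^2}\,n^3(1-r)\ln\dfrac1{1-r}\to\lambda$, if $d=2$.
\end{enumerate}
Then $P(A_n)\to e^{-\lambda}$.
\end{Th}

For example, for $d=3$ the expression in item 1 is $n^3(1-r)^2/96$. We first sharpen Lemma~\ref{L1}.

\begin{Lm}\label{L3}
Let $d$ be fixed, $r\to1$, $T=T(r)\geq1$ and $\delta T^2\to0$. Uniformly over all $y$ and $Y$ such that $|\sigma_y(u)|\leq T$ for $u\in Y$, we have
$$
\mu_r(D_y(Y))=(1+o(1))\frac{(|y|-r)^d}{d\,\omega_d\,\delta}\Vol Q_y(Y),
$$
and $D_y(Y)$ lies within distance $O(\delta T)$ of $y$. If $d=2$, $Y\neq\emptyset$ and $r$ is close enough to $1$, then $D_y(Y)=\bigcup_{u\in Y}D_y(\{u\})$.
\end{Lm}
\textsc{Proof.} Put $\rho=|y|$. If $u\in Y$ makes the angle $\theta$ with $y$, then $1-\cos\theta\geq2/(1+T^2)$, which is much larger than $\delta$. So $s_u=(\rho-\langle u,e\rangle)/\rho$ equals $(1+o(1))(1-\cos\theta)$. Consequently $u=(1-s_u)y+s_uz_u$, where $z_u$ is $\sigma_y(u)$ times a scalar $1+o(1)$. The set $Q'=\conv(\{0\}\cup\{z_u:u\in Y\})$ therefore lies between $(1-o(1))Q_y(Y)$ and $(1+o(1))Q_y(Y)$.

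The cone formed by the points $x=(1-s)y+sz$ with $s\geq0$, $z\in Q'$ contains $\conv(\{0,y\}\cup Y)$. Conversely, its part $s\leq2\delta$ is contained in this hull, because $2\delta<\min(1,s_u)$ for all $u$. In the cone
$$
\langle x,y\rangle=\rho^2(1-s),\qquad |x|^2=\rho^2(1-s)^2+s^2|z|^2.
$$
If $x\in D_y(Y)$, then $\rho^2(1-s)>r^2$, so $s\leq2\delta$. For $s\leq2\delta$ we have $s|z|^2=o(1)$. Then $\langle x,y\rangle\geq|x|^2$ holds automatically and $|x|=\rho-(1+o(1))s$.

Thus $D_y(Y)$ is the part of the cone where $s\leq(1+o(1))(\rho-r)$. The volume element is $\rho s^{d-1}ds\,dz$ and the layer has volume $(1+o(1))\omega_d\delta$. This yields the first two assertions. The last one holds because for $d=2$ the set $Q'$ is the union of the segments $[0,z_u]$. \hfill$\square$
\medskip

\textsc{Proof of Theorem \ref{T2}.} It suffices to treat the Poisson process $\xi$ in place of $M_n$. Indeed, with probability tending to $1$, the set $M_n$ can be placed between Poisson samples with means $n\pm n^{2/3}$.

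Let $W$ be the number of bad pairs of $\xi$. With probability tending to $1$ every orthant contains two points of $\xi$, so that $0\in\conv(\xi\setminus\{x\})$ for all $x$. In that case $\xi$ is $1$-convex exactly when $W=0$. So we have to show that $P(W=0)\to e^{-\lambda}$.

We shall use the Mecke formula and an elementary integral:
\begin{equation}\label{mean}
\E W=n^2\int\E\mu_r(D_y(\xi))\,\mu_r(dy),\qquad
\int\frac{(|y|-r)^d}{d\,\omega_d\,\delta}\,\mu_r(dy)\sim\frac{\delta^{m}}{d(d+1)\omega_d}.
\end{equation}
The law of $\Vol Q_y(\xi)$ does not depend on $y$. Any ball of radius $t$ has $\mu_r$-measure $O(t^m)$. In a bad pair $(x,y)$ we have $|x|<|y|$.

\emph{The case $d\geq3$.} Here $\delta$ has order $a^3$, where $a=n^{-1/m}$. If $\Pi$ lies in the ball of radius $a^{-1/4}$, we apply Lemma~\ref{L3} with $T=a^{-5/4}$. The complementary event has probability $o(1)$, and on it Lemma~\ref{L1} and (\ref{dom}) bound $n^2\mu_r(D_y(\xi))$ by a constant times the integrable variable $\Vol(\conv\Pi)$. By (\ref{dom}), (\ref{mean}) and Lemma~\ref{L2} we get $\limsup\E W\leq\lambda$.

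Fix $L>1$. Let $W_L$ count the pairs $(x,y)$ for which
$$
x\in D_y\bigl(\{u\in\xi\setminus\{x,y\}:\ 1/L\leq a|\sigma_y(u)|\leq L\}\bigr).
$$
Then $W_L\leq W$. Lemma~\ref{L3} with $T=L/a$ gives
$$
\E W_L\to\lambda_L=\lambda\,\frac{\E\Vol\conv(\{0\}\cup\{z\in\Pi:\ 1/L\leq|z|\leq L\})}{\E\Vol(\conv\Pi)}.
$$
By monotone convergence $\lambda_L\to\lambda$ as $L\to\infty$.

A counted pair has $|x-y|=O(\delta/a)=O(a^2)$, and whether a pair is counted depends only on the points within distance $O(a)$ of $y$. We compute the $j$th factorial moment of $W_L$ by the Mecke formula. Any $j$ distinct counted pairs form a graph with $j$ distinct edges of length $O(a^2)$. A component with $i$ vertices contributes a factor
$$
O\bigl(n(na^{2m})^{i-1}\bigr)=O(n^{2-i}).
$$
So only matchings contribute in the limit. The matchings with two edges at distance $O(a)$ contribute $O(a^m)$. For the other matchings the $j$ events depend on disjoint regions and are independent.

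Hence the $j$th factorial moment tends to $\lambda_L^j$, and $P(W_L=0)\to e^{-\lambda_L}$. Since $0\leq P(W_L=0)-P(W=0)\leq\E W-\E W_L$, we finish by letting $L\to\infty$.

\emph{The case $d=2$.} Now put $L=\ln(1/\delta)$ and $T=\delta^{-1/2}/L$. We have $n=\delta^{-1/3+o(1)}$ and $n^3\delta=O(1/L)$. Let $W'$ count the triples $(x,y,u)$ of distinct points of $\xi$ with $Ln\leq|\sigma_y(u)|\leq T$ and $x\in D_y(\{u\})$. If $W'>0$, then $W>0$. By Lemma~\ref{L3} and the integral in (\ref{mean}),
$$
\E W'\sim\frac{n^2\delta}{12\pi}\int_{Ln\leq|z|\leq T}\frac{n|z|\,dz}{\pi(1+z^2)}
\sim\frac{n^3\delta}{6\pi^2}\ln\frac{T}{Ln}\sim\frac{n^3\delta L}{36\pi^2}\to\lambda.
$$

In a counted triple $|x-y|=O(\sqrt\delta/L)$, while $|u-y|$ is at least of order $L\sqrt\delta$. So the three points determine their roles. The diameter of the triple is $O(1/(Ln))$. Therefore a connected union of several counted triples has $i\geq4$ points, and it contributes a factor $O(L^{3-i})$ to a factorial moment. Disjoint triples contribute exactly $(\E W')^j$ to the $j$th factorial moment. Hence $P(W'=0)\to e^{-\lambda}$.

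Finally we bound the expected number of bad pairs that do not extend to a counted triple. Fix $y$ and let $Z=\max_{u\in\xi}|\sigma_y(u)|$, so that $P(Z>t)\leq n/t$. If $Z>T$, the first inequality of Lemma~\ref{L1} gives $\mu_r(D_y(\xi))=O(\delta\min(Z,\delta^{-1/2}))$. If $Z\leq T$, then by Lemma~\ref{L3} the points $x$ in question lie in $D_y(\{u\in\xi:|\sigma_y(u)|<Ln\})$, a set of measure $O(\delta\min(Z,Ln))$. The tail bound for $Z$ gives
$$
\E\bigl[\min(Z,\delta^{-1/2});\,Z>T\bigr]\leq n(1+\ln L),\qquad \E\min(Z,Ln)\leq n(1+\ln L).
$$
So the expected number of these pairs is $O(n^3\delta\ln L)=o(1)$, and $P(W=0)\to e^{-\lambda}$. \hfill$\square$

\subsection{An upper bound for all bounded densities}

The proof of (\ref{b1}) in \cite{S} uses nothing about the layer except that it occupies the fraction $v=1-r^d$ of the ball. It is natural to ask whether another set of the same relative volume, in the ball or in another convex body, keeps many more points $1$-convex. The following theorem limits what is possible.

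\begin{Th}\label{T3}
There is an absolute constant $C$ with the following property. Let $d\geq2$ and $0<v\leq1$, and let $K\subset\R^d$ be a convex body. Let $X_1,\ldots,X_n$ be independent points with a common distribution $\mu$ such that
\begin{equation}\label{dens}
\mu(F)\leq\frac{\Vol(F\cap K)}{v\Vol K}\qquad\mbox{for all Borel sets }F.
\end{equation}
If $n\geq(Cd/v)^{(d-1)/3}$, then $P(A_n)<1/2$.
\end{Th}

Splitting a sample into $j$ blocks, we get $P(A_{jn})<2^{-j}$ for such $n$.

The proof has two steps. First, a slight dilation of the hull of one part of the sample carries half of the mass. Second, space can be cut into narrow cones so that, within a cone and this dilation, a point together with the hull covers all sufficiently lower points. Both steps rely on the following result of Arya, da Fonseca and Mount \cite{AFM}.

\medskip
\noindent\textbf{Covering theorem.} \emph{There is an absolute constant $C_0\geq2$ with the following property. Let $R\subset\R^d$ be a convex body with centroid $0$ and let $0<\varepsilon\leq1$. Then $R$ can be covered by at most $N(\varepsilon)=\lceil C_0^d\varepsilon^{-(d-1)/2}\rceil$ sets $z+S$, where each $S=-S$ is a convex body and $z+2S\subset(1+\varepsilon)R$.}
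\medskip

We call these sets cells. The next proof begins with the approximation of a convex body by a polytope with few vertices (see \cite{NNR,AFM}) and ends with the sample compression argument of \cite{LW}.

\begin{Lm}\label{L4}
Let $\mu$ be absolutely continuous, $0<\eta\leq1$ and $k=(d+1)N(\eta/12)$. Let $R=\conv(X_1,\ldots,X_{10k})$ and let $o$ be the centroid of $R$. Then, with probability greater than $3/4$,
$$
\mu\bigl(o+(1+\eta)(R-o)\bigr)\geq1/2.
$$
\end{Lm}
\textsc{Proof.} Fix the sample, move the origin to $o$, and cover $R$ by cells with $\varepsilon=\eta/12$. Let $h_R$ and $h_S$ denote support functions. For every direction $u$, some cell satisfies $\langle z,u\rangle+h_S(u)\geq h_R(u)$. It also satisfies $\langle z,u\rangle+2h_S(u)\leq(1+\varepsilon)h_R(u)$, whence $\langle z,u\rangle\geq(1-\varepsilon)h_R(u)$. So the hull of the points $z/(1+\varepsilon)\in R$ contains $(1-2\varepsilon)R$. By Carath\'eodory's theorem there is a set $J$ of $k$ indices with
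$$
(1-2\varepsilon)R\subset R'=\conv(X_j:\ j\in J)\subset R.
$$

Put $q=2d(d+1)$ and note that $q\leq k$. Write $0$ as a convex combination of $d+1$ points $X_j$ with $j\in J$. Round the coefficients to multiples of $1/q$, changing each by at most $1/q$ and keeping their sum. We obtain a point $p$ which is the average of a multiset of $q$ points $X_j$, $j\in J$. Since the centroid is $0$, we have $-R\subset dR$, and therefore $\pm p\in\frac12R$.

Let $t=8\varepsilon\leq1$ and $G=p+(1+t)(R'-p)$. We have $R+tp\subset(1+t/2)R\subset(1+t)R'$ and $G\subset(1+3t/2)R$. Thus
$$
R\subset G\subset(1+\eta)R.
$$

The definition of $G$ does not involve the origin. It uses only $J$, the multiset of indices, and the points $X_j$, $j\in J$. For a fixed $J$ and a fixed multiset, the probability that $\mu(G)<1/2$ and that $G$ contains the other $9k$ points is at most $2^{-9k}$. There are at most $(10e)^k$ sets $J$ and, for each, at most $2^{k+q}\leq4^k$ multisets. So the conclusion fails with probability at most $(40e/512)^k<1/4$. \hfill$\square$

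\begin{Lm}\label{L5}
Let $R$ be a convex body with centroid $0$, let $g(x)=\min\{t\geq0:x\in tR\}$, and let $0<w\leq\eta\leq1/4$. Then $\R^d\setminus\{0\}$ can be partitioned into at most
$$
H=\lceil2d\,(64\eta/w)^{d-1}N(\eta)\rceil
$$
Borel cones with apex $0$, not necessarily convex, with the following property. If $x$ and $y$ lie in the same cone, $g(y)\leq1+\eta$ and $g(x)\leq(1-w)g(y)$, then $x\in\conv(R\cup\{y\})$.
\end{Lm}
\textsc{Proof.} Cover $R$ by cells with $\varepsilon=\eta$. Put $t=w/(2\eta)\leq1/2$ and $s=t/8$. Take a cell $z+S$ that meets $\partial R$, and let $F=R\cap(z+S)$. Choose a maximal family of points $b_1,\ldots,b_l\in\partial R\cap(z+S)$ such that the sets $b_i+sS$ have disjoint interiors.

Each $b_i+sS$ contains a translate of $\frac s2S$ lying on the outer side of a supporting hyperplane of $R$ at $b_i$. Hence
$$
l\,(s/2)^d\Vol S\leq\Vol(F+sS)-\Vol F\leq\bigl((1+s)^d-1\bigr)\Vol S\leq d\,2^{d-1}s\Vol S.
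$$
The middle inequality follows from $F\subset z+S$ and the monotonicity of mixed volumes. So $l\leq2d(4/s)^{d-1}=2d(64\eta/w)^{d-1}$.

By maximality the sets $b_i+2sS$ cover $\partial R\cap(z+S)$. Therefore $\partial R$ splits into at most $H$ Borel pieces, each lying in a cell $z+S$ and having all its differences in $4sS=\frac t2S$. We take the cones over these pieces.

Let $x,y$ be as in the statement, and put $x_0=x/g(x)$, $y_0=y/g(y)$. A direct computation gives $(1-w)g(y)x_0=(1-t)y+tp$, where
$$
p=g(y)(1-2\eta)\Bigl[x_0+\frac{1-t}{t(1-2\eta)}(x_0-y_0)\Bigr].
$$
The coefficient of $x_0-y_0$ is at most $2/t$, so the point in brackets lies in $z+2S\subset(1+\eta)R$. Hence $g(p)\leq(1+\eta)^2(1-2\eta)\leq1$, that is, $p\in R$. Thus $\conv(R\cup\{y\})$ contains $(1-w)g(y)x_0$. The point $x$ lies on the segment from $0$ to this point. \hfill$\square$
\medskip

\textsc{Proof of Theorem \ref{T3}.} Put $w=v/(12d)$ and $\eta=w^{2/3}$, so that $w\leq\eta\leq1/4$. Fix the first $10k$ points and suppose that their hull $R$ satisfies the conclusion of Lemma~\ref{L4}. Move the origin to the centroid of $R$, which belongs to $K$. Let $U_1,\ldots,U_H$ be the cones of Lemma~\ref{L5}, some of them possibly empty. Put
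$$
U_j'=U_j\cap(1+\eta)R,\qquad \nu_j=\Vol(U_j\cap K)/\Vol K.
$$
Call $j$ \emph{heavy} if $\mu(U_j')>\nu_j/4$. Since $\sum\mu(U_j')\geq1/2$ and $\sum\nu_j=1$, the sets $U_j'$ with heavy $j$ have total measure at least $1/4$.

Let $j$ be heavy. Choose levels $0<g_1<g_2$ of the function $g$ that cut $U_j'$ into lower, middle and upper parts of equal measure $p_j=\mu(U_j')/3$. Every ray from $0$ meets $K$ in a segment starting at $0$. Integration in polar coordinates therefore gives
$$
\Vol\{x\in U_j\cap K:\ g_1\leq g(x)\leq g_2\}\leq\bigl(1-(g_1/g_2)^d\bigr)\Vol(U_j\cap K).
$$
By (\ref{dens}) we get $\nu_j/12<p_j\leq d(1-g_1/g_2)\nu_j/v$, and so $g_1\leq(1-w)g_2$. By Lemma~\ref{L5}, the sample is not $1$-convex once one further point falls in the lower part and another in the upper part of the same heavy cone. Call this a collision.

Put $p_j=0$ for the other $j$, so that $\sum p_j\geq1/12$. First let the number of further points be Poisson with mean $\ell=48\sqrt H$. The probability of no collision is $\exp(-\sum_j\varphi(\ell p_j))$, where
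$$
\varphi(t)=-\ln\bigl(1-(1-e^{-t})^2\bigr)=t-\ln(2-e^{-t}).
$$
This function is convex and increasing, and $\varphi(t)\geq t^2/4$ on $[0,1]$. As $H\geq16$, Jensen's inequality gives $\sum_j\varphi(\ell p_j)\geq H\varphi(4/\sqrt H)\geq4$. The Poisson variable is at most $2\ell$ with probability at least $1/2$. So $\lceil2\ell\rceil$ further points give no collision with probability at most $2e^{-4}<1/4$.

Thus $P(A_n)<1/2$ for $n\geq10k+\lceil96\sqrt H\rceil$. With an absolute constant $C_1$,
$$
k\leq C_1^d\,\eta^{-m/2}=C_1^d\,w^{-m/3},\qquad
\sqrt H\leq C_1^d\,(\sqrt\eta/w)^{m/2}=C_1^d\,w^{-m/3}.
$$
Since $d\leq2m$, the required number of points is at most $(Cd/v)^{m/3}$ for a suitable absolute $C$. \hfill$\square$

\subsection{Comparison of the bounds}

We now set the estimate of Theorem~\ref{T1} against the earlier ones and against the upper bounds.

\begin{Statement}
Let $0<\alpha<1$ be fixed and $f=\sqrt[3]{3\alpha}\,(1-r^2)^{-(d-1)/3}$. Let $f_1,f_2,f_3$ be the right-hand sides of {\rm(\ref{b1}), (\ref{b2}), (\ref{b3})}.
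\begin{enumerate}
\item[\rm 1.] If $0<r<1$ is fixed and $d\to\infty$, then $f/f_3\to\infty$. If in addition $r>\sqrt{1-2^{-3/2}}=0.804\ldots$, then $f/f_1\to\infty$ and $f/f_2\to\infty$.
\item[\rm 2.] If $d\geq3$ is fixed and $r\to1$, then the largest $n$ with $P(A_n)>1-\alpha$ is asymptotic to
$$
\Bigl(\frac{d(d+1)}{\kappa_d}\ln\frac1{1-\alpha}\Bigr)^{1/3}(1-r)^{-(d-1)/3}.
$$
In particular it has the order of $f$, while $f_1\to0$ and $f_2$ is constant.
\end{enumerate}
\end{Statement}
\textsc{Proof.} Up to factors independent of $d$, the quotient $f/f_3$ equals $(1-r^2)^{-d/12}$ and the quotient $f/f_2$ equals $(2^{3/2}(1-r^2))^{-d/3}$. Together with $f_1\leq f_2$ this gives item 1. Item 2 follows from Theorem~\ref{T2} and the monotonicity of $P(A_n)$ in $n$. \hfill$\square$

\begin{Sl}
Let $n(\mu)$ be the largest $n$ such that $n$ independent points with distribution $\mu$ are $1$-convex with probability at least $1/2$. Let $d\geq3$, $0<v\leq1/2$ and $1-r^d=v$. Then
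$$
\Bigl\lfloor\Bigl(\frac{d}{3v}\Bigr)^{(d-1)/3}\Bigr\rfloor\leq n(\mu_r)\leq\sup_{K,\mu}n(\mu)\leq\Bigl(\frac{Cd}{v}\Bigr)^{(d-1)/3},
$$
where the supremum is over all convex bodies $K\subset\R^d$ and all distributions $\mu$ satisfying {\rm(\ref{dens})}.
\end{Sl}
\textsc{Proof.} We have $1-r^2\leq2\ln\frac1r=\frac2d\ln\frac1{1-v}\leq3v/d$. So the first inequality follows from Theorem~\ref{T1} with $\alpha=1/2$. The second holds because $\mu_r$ satisfies (\ref{dens}) with $K=B_d$. The third is Theorem~\ref{T3}. \hfill$\square$
\medskip

The corollary does not cover the plane. For $d=2$ and $v\to0$, Theorem~\ref{T2} shows that $n(\mu_r)$ has order $(v\ln\frac1v)^{-1/3}$, whereas Theorem~\ref{T3} bounds the supremum by $O(v^{-1/3})$. We have not determined whether the logarithm is present for every planar distribution.

\end{document}
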